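# A One-Ciphertext Proof of Privacy for Frequency Mining

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Zhong, and Wright gave a protocol in which each of $n$ customers sends one message to a data miner, who then learns the sum of their private bits. Their main theorem says that, if the keys are properly generated and ElGamal encryption is semantically secure, then a semi-honest coalition of the miner and up to $n-2$ customers learns nothing else. Their argument passes to the case of two honest customers and works with four correlated ciphertexts.

In this paper, we prove the theorem under the same assumptions by a single reduction. We turn *one* ElGamal ciphertext into an entire execution of the protocol. If the plaintext is $1$, the result is the real view; if the plaintext is random, the result is statistically close to the simulated view. The proof treats all coalition sizes at once and uses no hybrid argument. In a group of prime order $q$, it loses only an additive $1/q$ in advantage. The same reduction covers the use of the protocol in naive Bayes learning, with independent keys for each frequency.

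## 1 Introduction

Many data mining algorithms need only counts from their data. A naive Bayes classifier, for example, is determined by how often each attribute value occurs with each class label. When every record belongs to a different customer, a private way of counting therefore gives a private way of learning.

Yang, Zhong, and Wright [YZW05] gave a counting protocol for this setting. After a key setup, each customer sends two group elements to the miner. The elements are masked, and the masks cancel when all the messages are combined. The main theorem of their paper [YZW05, Theorem 2.2] states that, with properly distributed keys and semantically secure ElGamal encryption, the view of the miner and up to $n-2$ corrupted customers can be simulated from the count, the corrupted customers' own data, and the public keys.

The difficulty is that the masks are correlated, since each involves a key of every customer. Semantic security cannot simply be applied to the messages one at a time. In this paper, we avoid separating the messages at all, and generate all of them from one ciphertext.

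**1.1 Related Work** The protocol, the privacy definition, and the privacy theorem are due to [YZW05]. Theirs is the only earlier proof we know for this protocol, and we compare it with ours in Section 2.5. Other protocols for private sums include those of Wu, Liu, and Zhong [WLZ09] and of Vu, Luong, and Ho [VLH20]. Cancelling masks also appear in self-tallying elections [KiY02, HRZ10] and in the aggregation of time-series data [SCR+11]. For the latter, with a trusted dealer and random oracles, Benhamouda, Joye, and Libert [BJL16] give a scheme whose security loss does not depend on the number of users.

Our technique comes from the random self-reduction of the decisional Diffie–Hellman problem, due to Stadler [Sta96] and to Naor and Reingold [NR04], which produces many instances from one. Bellare, Boldyreva, and Micali [BBM00] used it to prove tight multi-user security of ElGamal. Closest in spirit is Katz and Yung's analysis of Burmester–Desmedt key exchange [KaY03], which also replaces correlated messages by random ones satisfying a product relation. Spreading one challenge over a vector of keys is also the method of Abdalla, Bourse, De Caro, and Pointcheval [ABDP15] for inner-product encryption. We claim none of these ideas.

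**1.2 Our Contribution** We apply the self-reduction to both families of keys simultaneously, using random coefficients that *sum to one* and *vanish on the corrupted customers*. The first condition makes the two families fit together into one execution. The second lets the reduction know the corrupted keys. The resulting proof has three advantages:

- It consists of one reduction from one ciphertext, with no intermediate games and no lemma about multiple encryptions.
- The same formulas serve for honest and corrupted customers and for every coalition size. The simulator uses the public keys it is given.
- The loss in advantage does not depend on $n$, and is an additive $1/q$ when the group order $q$ is prime.

As in [YZW05], the coalition is fixed in advance and semi-honest, and all keys are properly generated. We do not require $q$ to be prime.

Section 2 contains the proof. Section 3 applies it to naive Bayes learning, and Section 4 concludes.

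## 2 Privacy of Frequency Mining

Sections 2.1–2.3 recall the problem, the definition, and the protocol of [YZW05]. Section 2.4 proves the privacy theorem, and Section 2.5 compares the proof with other arguments.

**2.1 Problem Formulation** Customers $U_1,\dots,U_n$ hold bits $d_1,\dots,d_n$, and the miner is to learn $d=\sum_i d_i$. Once keys are in place, the only communication is one message from each customer to the miner.

Let $G$ be a public cyclic group with generator $g$ and known order $q>n$. Exponents are taken in $\mathbb Z_q$. The group depends on a security parameter, and $n$, $\log q$, and the cost of group operations are polynomially bounded in that parameter.

Customer $U_i$ has private keys $x_i,y_i$ and public keys $X_i=g^{x_i}$, $Y_i=g^{y_i}$. The keys are *properly generated* if the $2n$ private keys are independent and uniform in $\mathbb Z_q$, independent of the inputs, and used for one execution only.

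**2.2 Definition of Privacy** Let $I\subseteq\{1,\dots,n\}$ be the set of corrupted customers, and let $(m_i,h_i)$ be the message of $U_i$. The joint view of the miner and the corrupted customers is

$$\mathrm{view}_I=\big([d_i,x_i,y_i]_{i\in I},\ [X_i,Y_i,m_i,h_i]_{i=1}^n\big).$$

DEFINITION 1. *The protocol is private against the miner and $t$ corrupted customers in the semi-honest model if, for every $I$ of size $t$, there is a probabilistic polynomial-time simulator $M$ such that, for all inputs,*

$$M\big(d,\ [d_i,x_i,y_i]_{i\in I},\ [X_j,Y_j]_{j\notin I}\big)$$

*is computationally indistinguishable from $\mathrm{view}_I$.*

Probabilities are over the keys and the simulator's coins, and the distinguisher may know $I$ and all the input bits. Its *advantage* is the absolute difference between its probabilities of outputting 1 in the two cases. As usual [Gol04], distinguishers and attackers may be non-uniform.

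Our simulator copies the keys it receives into its output. Thus the two views remain indistinguishable even when the simulator's input is shown alongside them.

**2.3 Protocol** The protocol is shown in Figure 1.

> **Public values:** $X=\prod_{i=1}^n X_i$ and $Y=\prod_{i=1}^n Y_i$.
>
> **Customer $U_i$** sends $m_i=g^{d_i}X^{y_i}$ and $h_i=Y^{x_i}$.
>
> **The miner** outputs the $e\in\{0,\dots,n\}$ with $g^e=\prod_{i=1}^n m_i/h_i$.

*Figure 1: The frequency mining protocol of [YZW05].*

THEOREM 2.1 ([YZW05]). *The miner outputs $d$.*

*Proof:* Let $x=\sum_i x_i$ and $y=\sum_i y_i$. Then $X^y=g^{xy}=Y^x$, so

$$\prod_{i=1}^n \frac{m_i}{h_i}=g^d. \tag{1}$$

Since $n<q$, the elements $g^0,\dots,g^n$ are distinct. ∎

**2.4 Privacy Analysis** An ElGamal public key [ElG85] is $A=g^a$, with $a$ uniform in $\mathbb Z_q$. An encryption of the plaintext $g^c$ is

$$(C,B)=(g^{c+ab},\,g^b),$$

with $b$ uniform in $\mathbb Z_q$. We use semantic security in its standard indistinguishability form [GM84, Gol04]: a polynomial-time attacker who chooses two plaintexts, and then receives a public key and one ciphertext, has negligible advantage in telling which plaintext was encrypted. This is the assumption of [YZW05].

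Let $\delta$ be the fraction of elements of $\mathbb Z_q$ that are not invertible. For prime $q$, we have $\delta=1/q$.

THEOREM 2.2. *Suppose that the keys are properly generated and that ElGamal encryption in $G$ is semantically secure. Then the protocol of Figure 1 is private, in the semi-honest model, against the miner and any number $t\le n-2$ of corrupted customers.*

*More precisely, a distinguisher with advantage $\varepsilon$ between the real and simulated views yields an attacker on one ElGamal ciphertext with advantage at least $\varepsilon-\delta$. The attacker runs the distinguisher once and performs $O(n)$ exponentiations.*

*Proof:* Fix $I$ and the inputs. For $c\in\mathbb Z_q$, let

$$S_c=\Big\{u\in\mathbb Z_q^n:\ u_i=0\text{ for all } i\in I,\ \ \sum_i u_i=c\Big\}.$$

Since some customer is honest, these sets all have the same size and are easy to sample. To *shift* a view by a pair of vectors $(u,v)$ means to replace each $(m_i,h_i)$ by $(g^{u_i}m_i,\ g^{v_i}h_i)$.

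**The simulator.** $M$ keeps the keys and bits it is given, and computes the corrupted customers' public keys and messages as the protocol does. It chooses the honest customers' messages uniformly subject to (1), by picking all but one of the group elements at random and solving for the last.

A shift of the real view preserves (1) and the corrupted messages exactly when $u$ and $v$ lie in the same $S_c$. Hence the simulated view is distributed as

$$\text{a real view shifted by an independent uniform }(u,v)\in S_c\times S_c,\text{ for uniform } c. \tag{2}$$

**The reduction.** Algorithm $R$ knows $I$ and the inputs, and receives $(A,B,C)=(g^a,g^b,g^{c+ab})$. It chooses $\alpha,\beta\in S_1$ and $r_1,s_1,\dots,r_n,s_n\in\mathbb Z_q$, all uniformly and independently. With $r=\sum_i r_i$ and $s=\sum_i s_i$, it computes, for every $i$,

$$
\begin{aligned}
X_i&=A^{\alpha_i}g^{r_i}, &\qquad h_i&=(CA^{s})^{\alpha_i}\,Y^{r_i},\\
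Y_i&=B^{\beta_i}g^{s_i}, &\qquad m_i&=g^{d_i}\,(CB^{r})^{\beta_i}\,X^{s_i},
\end{aligned}
$$

where $X=\prod_i X_i=Ag^r$ and $Y=\prod_i Y_i=Bg^s$. The corresponding private keys are

$$x_i=a\alpha_i+r_i,\qquad y_i=b\beta_i+s_i.$$

For $i\in I$ these are just $r_i$ and $s_i$, so $R$ can output a complete view.

**The output of the reduction.** For every fixed $a,b,c,\alpha,\beta$, the private keys are independent and uniform, because the $r_i$ and $s_i$ are. Moreover, $CB^r=g^cX^b$ and $CA^s=g^cY^a$, so

$$m_i=g^{c\beta_i}\cdot g^{d_i}X^{y_i},\qquad h_i=g^{c\alpha_i}\cdot Y^{x_i}.$$

Thus, for every fixed $a,b,c$, the output of $R$ is distributed as

$$\text{a real view shifted by the independent pair }(c\beta,\ c\alpha). \tag{3}$$

If $c=0$, this is the real view. If $c$ is invertible, multiplication by $c$ is a bijection from $S_1$ to $S_c$, so $(c\beta,c\alpha)$ is uniform in $S_c\times S_c$. Therefore, for uniform $c$, distribution (3) is within statistical distance $\delta$ of the simulated view (2).

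The attacker now chooses the plaintexts $1$ and $g^c$, with $c$ uniform. It applies $R$ to its challenge and runs the distinguisher on the result. Its advantage is at least $\varepsilon-\delta$.

**The error term.** For a large prime $q$, we are done. For any $q$, semantic security itself forces $\delta$ to be negligible. Indeed, $\delta\le(\log_2 q)/p$, where $p$ is the least prime factor of $q$. If $\delta$ were not negligible, $p$ would be polynomially bounded for infinitely many security parameters. An attacker could then find $p$ by trial division, and compute discrete logarithms modulo $p$ by raising to the power $q/p$ and searching. This would reveal $c \bmod p$ and so distinguish encryptions of $1$ and $g$. ∎

The proof also applies when $t=n-1$, although the sum then determines the one honest bit.

**2.5 Comparison with Other Arguments** The proof in [YZW05] takes two honest customers $U_1,U_2$ and expresses their messages through the four ciphertexts

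$$(g^{d_i}g^{x_jy_i},\ g^{x_j}),\qquad i,j\in\{1,2\}.$$

It is brief as printed, but a complete proof along those lines needs two further arguments.

First, the four ciphertexts share keys and randomness. Simulating each of them separately does not simulate them jointly, so one needs a lemma on randomness reuse or a sequence of reductions. Second, one must pass from $n-2$ corruptions to fewer. This is not immediate from Definition 1, because the simulator for a larger coalition receives bits and private keys that the simulator for a smaller one does not have. There is also a slip to correct: equations (4) and (5) of [YZW05] evaluate to $g^{2d_i}X^{y_i}$ rather than $m_i$. None of these steps occurs in Section 2.4.

Another possible route is through [ABDP15]. The tuple $(X,m_1,\dots,m_n)$ is a ciphertext of their inner-product scheme under the public key $(Y_1,\dots,Y_n)$. The key for the all-ones vector is $y=\sum_i y_i$, and $h_i=X_i^y$. This route relies on the security theorem for that scheme, and it compares real executions whose inputs have equal sums. A further step is needed to obtain a simulator that keeps the given public keys without knowing $y$. Our reduction gives that simulator directly.

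## 3 Privacy of Naive Bayes Learning

**3.1 Protocol** In the naive Bayes protocol of [YZW05], each customer sends her class label and her non-sensitive attributes in the clear. For each sensitive attribute, each value of that attribute, and each class, the parties run Figure 1 with fresh keys. A customer's bit in that run indicates whether her record has that value and that class. Let $L$ be the number of runs, which we assume is polynomially bounded.

**3.2 Protocol Analysis** The privacy of this protocol is Theorem 3.1 of [YZW05]. One ciphertext again suffices to prove it.

THEOREM 3.1. *Suppose that the $L$ runs use independent, properly generated keys and that ElGamal encryption in $G$ is semantically secure. Then the view of a fixed semi-honest coalition of the miner and at most $n-2$ customers can be simulated from the $L$ counts, the values sent in the clear, the corrupted customers' records and keys, and the public keys. A distinguisher with advantage $\varepsilon$ yields an attacker on one ElGamal ciphertext with advantage at least $\varepsilon-L\delta$.*

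*Proof:* The simulator runs $M$ independently for each count. The clear values and the corrupted records are fixed by the inputs, and both the simulator and the attacker append them to the view.

The attacker chooses the plaintexts $1$ and $g$, and receives a key $A$ and an encryption $(C,B)$ of $\mu\in\{1,g\}$. It picks independent uniform $c_1,\dots,c_L\in\mathbb Z_q$. For run $\ell$ it applies $R$, with fresh coins and the inputs of that run, to

$$(A^{c_\ell},\ B,\ C^{c_\ell}),$$

which represents an encryption of $\mu^{c_\ell}$ under the key $A^{c_\ell}$. It gives the $L$ outputs to the distinguisher.

Fix $(A,B,C)$. The $L$ outputs are then independent, and (3) applies to each. If $\mu=1$, they are real views. If $\mu=g$, each has a uniform plaintext and so is within statistical distance $\delta$ of the corresponding simulated view. The total distance is then at most $L\delta$, which is negligible. ∎

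## 4 Conclusion

We have proved the privacy theorem of Yang, Zhong, and Wright by expanding one ElGamal ciphertext into a full execution of their protocol. The proof shows that, under their assumptions, the honest customers' messages look uniformly random apart from the one relation that reveals the count.

Proper key generation is essential. If a corrupted customer could wait for the other keys and announce $X_n=g^z/\prod_{i<n}X_i$ for a known $z$, as in the familiar rogue-key attack, the coalition would recover every bit from $m_i/Y_i^z=g^{d_i}$. Like the original theorem, our result does not address adversarially chosen keys or adaptive corruptions.

## References

- [ABDP15] M. Abdalla, F. Bourse, A. De Caro, and D. Pointcheval. Simple functional encryption schemes for inner products. In *Proc. of PKC 2015*, LNCS 9020. Springer, 2015. Also Cryptology ePrint Archive, Paper 2015/017.
- [BBM00] M. Bellare, A. Boldyreva, and S. Micali. Public-key encryption in a multi-user setting: Security proofs and improvements. In *Proc. of EUROCRYPT 2000*, LNCS 1807. Springer, 2000.
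- [BJL16] F. Benhamouda, M. Joye, and B. Libert. A new framework for privacy-preserving aggregation of time-series data. *ACM Trans. Information and System Security*, 18(3), 2016.
- [ElG85] T. ElGamal. A public key cryptosystem and a signature scheme based on discrete logarithms. *IEEE Trans. Information Theory*, 31(4):469–472, 1985.
- [GM84] S. Goldwasser and S. Micali. Probabilistic encryption. *J. Computer and System Sciences*, 28:270–299, 1984.
- [Gol04] O. Goldreich. *Foundations of Cryptography: Basic Applications*. Cambridge University Press, 2004.
- [HRZ10] F. Hao, P. Y. A. Ryan, and P. Zieliński. Anonymous voting by two-round public discussion. *IET Information Security*, 4(2):62–67, 2010.
- [KaY03] J. Katz and M. Yung. Scalable protocols for authenticated group key exchange. In *Proc. of CRYPTO 2003*, LNCS 2729. Springer, 2003.
- [KiY02] A. Kiayias and M. Yung. Self-tallying elections and perfect ballot secrecy. In *Proc. of PKC 2002*, LNCS 2274. Springer, 2002.
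- [NR04] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*, 51(2):231–262, 2004.
- [SCR+11] E. Shi, T.-H. H. Chan, E. Rieffel, R. Chow, and D. Song. Privacy-preserving aggregation of time-series data. In *Proc. of NDSS*, 2011.
- [Sta96] M. Stadler. Publicly verifiable secret sharing. In *Proc. of EUROCRYPT '96*, LNCS 1070. Springer, 1996.
- [VLH20] D.-H. Vu, T.-D. Luong, and T.-B. Ho. An efficient approach for secure multi-party computation without authenticated channel. *Information Sciences*, 527, 2020.
- [WLZ09] F. Wu, J. Liu, and S. Zhong. An efficient protocol for private and accurate mining of support counts. *Pattern Recognition Letters*, 30(1), 2009.
- [YZW05] Z. Yang, S. Zhong, and R. N. Wright. Privacy-preserving classification of customer data without loss of accuracy. In *Proc. of the 2005 SIAM International Conference on Data Mining*, 2005.
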